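# Common stabilizing controls for infinite horizon semilinear parabolic problems with unknown initial state

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the sparse infinite horizon stabilization of a scalar dissipative semilinear parabolic equation by finitely many time-dependent controls. Let the equation be autonomous, the target locally exponentially stable, and the controls subject to pointwise bounds. We prove that if each initial state in a sufficiently large ball can be stabilized by some admissible control, then a single admissible control with compact support stabilizes all of them. Its cost is at most quadratic in the largest optimal cost for known initial state, and at most linear if one actuator does not change sign. The same holds for time-dependent coefficients if the optimal costs are uniformly bounded. Under $L^p$ constraints with $p<\infty$ the bounds must in general be enlarged. Without stability of the target, uniform approximate null controllability still implies simultaneous approximate null controllability. The main result fails for systems of two equations.

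**Keywords:** semilinear parabolic equation, infinite horizon problems, sparse control, feasibility, unknown initial state, comparison principle

## 1. Introduction

This work concerns the family of sparse stabilization problems

$$
(\mathrm P_{y_0})\qquad \min_{u\in\mathcal U_{ad}} J(y_0,u):=\frac12\int_Q y^2\,dx\,dt+\alpha\sum_{i=1}^m\int_0^\infty|u_i|\,dt,
$$

indexed by the initial state $y_0\in L^\infty(\Omega)$. Here $\alpha>0$,

$$
\mathcal U_{ad}=\{u\in L^1(0,\infty)^m:\ \|u_i\|_{L^p(0,\infty)}\le\gamma_i,\ 1\le i\le m\}
$$

with $2\le p\le\infty$ and $0<\gamma_i<\infty$, and $y$ solves

$$
\begin{cases}\partial_ty+Ay+f(x,t,y)=Bu&\text{in }Q=\Omega\times(0,\infty),\\ \partial_{n_A}y=0\ \text{ on }\partial\Omega\times(0,\infty),&y(0)=y_0\ \text{ in }\Omega.\end{cases}\tag{1.1}
$$

The control operator is $Bu=\sum_{i=1}^mu_i(t)\psi_i(x)$, and $A=A_0+a_0$ with $A_0y=-\sum_{i,j}\partial_{x_j}[a_{ij}(x,t)\partial_{x_i}y]$. A control is *feasible for* $y_0$ if it belongs to $\mathcal U_{ad}$ and $J(y_0,u)<\infty$.

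Casas and Kunisch (2024) studied this problem, with an additional source term and a desired state, in a setting where zero is locally stable. Assuming that a feasible control exists, they obtained existence, optimality conditions, and the fact that optimal controls vanish after a finite time. They support the feasibility assumption by feedback stabilization theorems such as that of Azmi, Kunisch and Rodrigues (2023). Related infinite horizon problems are treated in Casas and Kunisch (2022), Casas and Jork (2026), and Oishi, Iwata and Nagahara (2026).

Both the feedback law and the optimal control use knowledge of the state. When the equation has several stable equilibria, this knowledge appears indispensable, since a control that removes one state from a wrong basin of attraction may push another state into one. We show that it can be dispensed with.

Let $X$ be a sufficiently large ball of $L^\infty(\Omega)$. Suppose that the equation is autonomous and dissipative, that its linearization at zero is exponentially stable, and that $p=\infty$. Then

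$$
\text{every }y_0\in X\text{ has a feasible control}\iff\text{one control is feasible for every }y_0\in X.\tag{1.2}
$$

The control bounds on both sides are the same, and nothing is assumed about the number, supports or signs of the actuators. Moreover, if $V^*$ denotes the supremum over $X$ of the optimal values, then

$$
V^*\le\min_{u\in\mathcal U_{ad}}\ \sup_{y_0\in X}J(y_0,u)\le C(1+V^*)^\nu .\tag{1.3}
$$

Here $\nu=2$ in general, and $\nu=1$ if one nonzero actuator does not change sign, for instance if it is an indicator function. In the latter case, complete ignorance of the initial state costs at most a constant factor in $1+V^*$. Every minimizer in (1.3) shuts off in finite time. Section 5 also gives versions for time-dependent coefficients, under a uniform bound on the optimal values, and for $p<\infty$, with enlarged bounds.

Several ideas from other fields are close to ours. In automata theory, an input that sends all states to one state is a reset word; see Ananichev and Volkov (2004) and Volkov (2025) for order-preserving automata. Enclosing all trajectories between two extreme ones is the device of Propp and Wilson (1996), and for finite ordered state spaces the analogue of (1.2) is implicit in their method. Our splitting pairs are a deterministic form of the splitting condition of Dubins and Freedman (1966).

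Flandoli, Gess and Scheutzow (2017) deduce synchronization by noise from order preservation and mixing. The closest result for parabolic equations is due to Butkovsky and Scheutzow (2020). They prove exponential synchronization by noise under a splitting condition, which they verify when a combination of the noise profiles is bounded below by a positive constant. For monotone control systems in the sense of Angeli and Sontag (2003), open-loop inputs were studied by Sootla et al. (2014) for switching between two equilibria, and by Sadraddini and Belta (2019) for one-sided specifications.

In our problem the target is prescribed and may lie between other attractors. The controls are bounded, and the actuators may be localized and change sign. Neither mixing nor splitting is assumed. Two arguments, which to our knowledge are new, deal with this. Lemma 3.2 shows that controllability of individual states yields either a splitting pair or the desired control directly. Lemma 4.3 shows that a maximizer of an auxiliary problem with an $\ell^1$ control cost makes neighbouring trajectories approach each other exponentially fast. This gives the exponent $\nu=1$.

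Section 2 collects estimates for (1.1). Sections 3 and 4 construct common controls, first for arbitrary actuators and then for an actuator of constant sign. They do not use stability of the target. Section 5 proves (1.2) and (1.3), and Section 6 shows which restrictions cannot be removed.

## 2. Order and decay properties of the state equation

The following hypotheses hold throughout.

**Assumption 2.1** *$\Omega\subset\mathbb R^n$ is a bounded connected Lipschitz domain and $\psi_i\in L^\infty(\Omega)$. The coefficients $a_{ij},a_0$ belong to $L^\infty(Q)$, the matrix $(a_{ij})$ is uniformly elliptic, and*

$$
a_0(x,t)\ge\underline a(x)\ge0\quad\text{for some }\underline a\not\equiv0.\tag{2.1}
$$

*The function $f$ is measurable in $(x,t)$ and of class $C^2$ in $y$. Its derivatives $\partial_yf$ and $\partial_y^2f$ are bounded on $Q\times[-M,M]$ for every $M$, and for some $C_f\ge0$*

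$$
f(x,t,0)=0,\qquad f(x,t,y)\operatorname{sign}y\ge-C_f .\tag{2.2}
$$

The sign condition in (2.2) is weaker than the one in Casas and Kunisch (2024). The time-independent minorant in (2.1) is added to make the coercivity of $A$ uniform in time. The assumption is preserved when $f(x,t,y)$ is replaced by $f(x,t,\hat y+y)-f(x,t,\hat y)$ with $\hat y\in L^\infty(Q)$. Thus the target zero may stand for any bounded uncontrolled trajectory of an equation with a source term.

We write $\|\cdot\|$ for the norm of $L^\infty(\Omega)$ and $\langle z\rangle=|\Omega|^{-1}\int_\Omega z\,dx$. Real numbers are identified with constant functions. Solutions are variational solutions that are bounded on bounded time intervals.

For $c\in L^\infty(Q)$, let $U_c(t,s)$ be the evolution operator of $\partial_tz+A_0z+cz=0$ with the Neumann condition. By the weak maximum principle,

$$
0\le U_c(t,s)z\le e^{\int_s^t\theta(\sigma)\,d\sigma}\,U_{\tilde c}(t,s)z\qquad\text{if }z\ge0\text{ and }c\ge\tilde c-\theta(t).\tag{2.3}
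$$

The operator $U_0$ preserves constants and mean values. We also use the classical smoothing estimate

$$
\|U_0(s+1,s)z\|\le C\|z\|_{L^1(\Omega)}\qquad\forall s\ge0;\tag{2.4}
$$

see Daners (2000).

**Lemma 2.2** *There exist $K\ge1$, $\lambda>0$ and $\tau_0\ge2$ such that*

$$
\|U_{a_0}(t,s)z\|\le Ke^{-\lambda(t-s)}\|z\|\qquad\text{for }t\ge s,\tag{2.5}
$$

$$
\tfrac12\langle z\rangle\le U_0(t,s)z\le2\langle z\rangle\qquad\text{for }z\ge0,\ t-s\ge\tau_0.\tag{2.6}
$$

*Proof.* By (2.1), the form of $A$ is coercive on $H^1(\Omega)$ uniformly in $t$. Hence $U_{a_0}$ decays exponentially in $L^2(\Omega)$. Applying (2.3) and (2.4) on $(t-1,t)$ gives (2.5) for $t-s\ge1$. For $t-s<1$ we use $\|U_{a_0}(t,s)z\|\le\|z\|$.

By the Poincaré inequality, $U_0$ decays in $L^2(\Omega)$ at some rate $\lambda'>0$ on functions of mean zero. Using (2.4) on the first and the last unit interval, we get for $z\ge0$

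$$
\|U_0(t,s)z-\langle z\rangle\|\le Ce^{-\lambda'(t-s-2)}\|z-\langle z\rangle\|_{L^1(\Omega)}\le C'e^{-\lambda'(t-s)}\langle z\rangle .
$$

This implies (2.6). ∎

We work in the class

$$
\mathcal V=\{u:\ \|u_i\|_{L^p(k,k+1)}\le\gamma_i\ \text{ for }1\le i\le m\text{ and }k=0,1,2,\dots\}.
$$

It contains $\mathcal U_{ad}$ and is closed under concatenation at integer times. For $p=\infty$, its compactly supported elements belong to $\mathcal U_{ad}$.

**Lemma 2.3** *For $u\in\mathcal V$, $s\ge0$ and $y_0\in L^\infty(\Omega)$, the state equation has a unique solution $y(t)=S^u_{t,s}(y_0)$, $t\ge s$, with $y(s)=y_0$. There is a constant $R_0$, independent of $u$, $s$ and $y_0$, such that*

$$
\|y(t)\|\le Ke^{-\lambda(t-s)}\|y_0\|+R_0.\tag{2.7}
$$

*Proof.* Let $w\ge0$ solve $\partial_tw+Aw=C_f+|Bu|$ with $w(s)=|y_0|$. Where $y>w$, we have $f(x,t,y)\ge-C_f$. Testing the equation for $y-w$ with $(y-w)^+$ therefore gives $y\le w$, and in the same way $y\ge-w$. Now (2.7) follows from (2.5), because the integral of $\|Bu\|$ over $(k,k+1)$ is at most $\sum_i\gamma_i\|\psi_i\|$.

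The same bound holds when $f$ is truncated in $y$ at any level, which gives existence. Uniqueness follows from the local Lipschitz continuity of $f$. ∎

We fix any $R\ge R_0+1$ and set

$$
X=\{y_0\in L^\infty(\Omega):\ \|y_0\|\le R\}.
$$

A *trajectory* is a solution that starts in $X$ at some time and has its control in $\mathcal V$. We fix an integer $\tau\ge\tau_0$ with $Ke^{-\lambda\tau}R\le1$. By (2.7), all trajectories are bounded by $M=KR+R_0$, and

$$
S^u_{t,s}(X)\subset X\qquad\text{for }u\in\mathcal V,\ t-s\ge\tau.\tag{2.8}
$$

Let $L\ge1$ be a bound for $|a_0+\partial_yf|$ on $Q\times[-M,M]$, and put $H=2e^{L\tau}$ and $h=\tau+1$.

The difference $z=\tilde y-y$ of two trajectories with controls $\tilde u$ and $u$ satisfies

$$
z(t)=U_c(t,s)z(s)+\int_s^tU_c(t,\sigma)B(\tilde u-u)(\sigma)\,d\sigma,\tag{2.9}
$$

where $c=a_0+\int_0^1\partial_yf(\cdot,\cdot,y+\vartheta z)\,d\vartheta$ and $|c|\le L$. From (2.3) we get $e^{-L(t-s)}\le U_c(t,s)1\le e^{L(t-s)}$. Together with (2.6), it also gives

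$$
\tfrac12e^{-L(t-s)}\langle w\rangle\le U_c(t,s)w\le2e^{L(t-s)}\langle w\rangle\qquad\text{for }w\ge0,\ t-s\ge\tau.\tag{2.10}
$$

The next statement is immediate from these relations.

**Corollary 2.4** *Let $z$ be the difference of two trajectories that use the same control from time $s$ on. Then:*

*i) $\|z(t)\|\le e^{L(t-s)}\|z(s)\|$ for $t\ge s$, and $\|z(s+\tau)\|\le H\langle|z(s)|\rangle$.*

*ii) If $z(s)\ge0$, then $z(t)\ge0$ for $t\ge s$, and $z(s+\tau)\ge H^{-1}\langle z(s)\rangle$.*

From now on, $C$ denotes constants that depend only on $\Omega$, $\underline a$, $\psi_i$, $\gamma_i$, $R$, and the ellipticity constant and bounds in Assumption 2.1. In Section 5 they may also depend on $\alpha$ and on the constants in Assumption 5.1. They never depend on the initial time, the accuracy $\varepsilon$, the steering times defined below, or $V^*$.

## 3. Existence of a common control

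In this section and the next, all initial, final and switching times are integers.

We call $T\ge\tau$ a *steering time for the accuracy* $\varepsilon$ if

$$
\forall s\ge0\quad\forall y_0\in X\quad\exists u\in\mathcal V:\qquad\|S^u_{s+T,s}(y_0)\|\le\varepsilon.\tag{3.1}
$$

The controls in (3.1) are called *steering controls*. The least steering time is denoted by $T(\varepsilon)$, with $T(\varepsilon)=\infty$ if there is none. Our aim is to exchange the last two quantifiers. We say that $u\in\mathcal V$ is an *$\varepsilon$-reset on* $[s,t]$ if

$$
\|S^u_{t,s}(y_0)\|\le\varepsilon\qquad\forall y_0\in X.
$$

**Theorem 3.1** *Assume that $T(\varepsilon)<\infty$ for all $\varepsilon>0$. Then, for every $\varepsilon\in(0,1]$ and every $s$, there exists an $\varepsilon$-reset on an interval $[s,t]$ with*

$$
t-s\le C\Big(T(\delta)+\log\frac1\varepsilon\Big)\,T\big(\delta e^{-LT(\delta)}\big),\qquad\text{where }\ \delta=\frac{\varepsilon}{H(3H^2+2)}.\tag{3.2}
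$$

The proof rests on two lemmas. We call $u^-,u^+\in\mathcal V$ a *splitting pair on* $[s,t]$ if $t-s\ge\tau$ and

$$
S^{u^-}_{t,s}(R)\le S^{u^+}_{t,s}(-R).\tag{3.3}
$$

By comparison, the whole image of $X$ under $u^-$ then lies below its whole image under $u^+$.

**Lemma 3.2** *Let $\varepsilon\in(0,1]$ and let $\delta$ be as in (3.2). Let $T_1$ be a steering time for $\delta$, let $T_2$ be a steering time for $\eta=\delta e^{-LT_1}$, and put $\ell=T_2+T_1+\tau$. Then on every interval $[s,s+\ell]$ there is a splitting pair or an $\varepsilon$-reset. Each of these controls consists of at most two steering controls and vanishes elsewhere.*

*Proof.* Put $s_1=s+T_2$, $s_2=s_1+T_1$ and $t=s_2+\tau$. We choose three steering controls:

- $w$ steers $R$, from time $s$, to a state of norm at most $\eta$ at time $s_1$;
- $v$ does the same for $-R$;
- $v'$ steers $-R$, from time $s_1$, to a state of norm at most $\delta$ at time $s_2$.

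We extend $v'$ by zero on $(s_2,t)$ and set $\Phi=S^{v'}_{t,s_1}$ and $\rho=H\delta$. Zero is an uncontrolled trajectory, so Corollary 2.4 gives

$$
\|\Phi(-R)\|\le\rho,\qquad\|\Phi(\pm\eta)-\Phi(0)\|\le\rho,\qquad\|S^0_{t,s_1}(\eta)\|\le\rho.\tag{3.4}
$$

Let $d=\langle S^{v'}_{s_2,s_1}(0)-S^{v'}_{s_2,s_1}(-R)\rangle$. The function averaged here is nonnegative, and the same corollary yields

$$
H^{-1}d\le\Phi(0)-\Phi(-R)\le Hd.\tag{3.5}
$$

*Case I: $d\ge3H\rho$.* By (3.4) and (3.5),

$$
\Phi(-\eta)\ge\Phi(0)-\rho\ge\Phi(-R)+2\rho\ge\rho .
$$

Let $u^+$ be $v$ followed by $v'$, and let $u^-$ be $w$ followed by zero. Then

$$
S^{u^-}_{t,s}(R)\le S^0_{t,s_1}(\eta)\le\rho\le\Phi(-\eta)\le S^{u^+}_{t,s}(-R),
$$

so $u^-,u^+$ is a splitting pair.

*Case II: $d<3H\rho$.* Let $u$ be $w$ followed by $v'$. For every $y_0\in X$, comparison and (2.8) give $-R\le S^w_{s_1,s}(y_0)\le\eta$. Therefore

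$$
-\rho\le\Phi(-R)\le S^u_{t,s}(y_0)\le\Phi(\eta)\le\Phi(-R)+Hd+\rho\le(3H^2+2)\rho=\varepsilon,
$$

so $u$ is an $\varepsilon$-reset. ∎

**Lemma 3.3** *Suppose that each of the intervals $[t_0,t_1],\dots,[t_{k-1},t_k]$ carries a splitting pair. The $2^k$ controls obtained by choosing one member of each pair can be numbered $v^1,\dots,v^{2^k}$ in such a way that*

$$
b_{j-1}\le S^{v^j}_{t_k,t_0}(y_0)\le b_j\qquad\forall y_0\in X,\quad1\le j\le2^k,\tag{3.6}
$$

*for some elements $b_0\le b_1\le\dots\le b_{2^k}$ of $X$.*

*Proof.* We use induction on $k$. For $k=0$, take $b_0=-R$ and $b_1=R$. Let $b_0,\dots,b_N$, with $N=2^k$, be given, and let $\Phi^\pm$ be the solution maps of the next splitting pair $u^\pm$. By (3.3),

$$
\Phi^-(b_N)\le\Phi^-(R)\le\Phi^+(-R)\le\Phi^+(b_0).
$$

We list first $v^1,\dots,v^N$ followed by $u^-$, and then $v^1,\dots,v^N$ followed by $u^+$. These controls satisfy (3.6) with the chain

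$$
\Phi^-(b_0)\le\dots\le\Phi^-(b_N)\le\Phi^+(b_1)\le\dots\le\Phi^+(b_N),
$$

which lies in $X$ by (2.8). ∎

*Proof of Theorem 3.1.* We use Lemma 3.2 with $T_1=T(\delta)$ and $T_2=T(\eta)$. Since $\tau\le T_1\le T_2$, we have $\ell\le3T_2$. Let $k$ be the least integer with

$$
2^{-k}\,2RHe^{LT_1}\le\varepsilon/2.
$$

Then $k+1\le C(T_1+\log(1/\varepsilon))$. Put $t_l=s+l\ell$ for $0\le l\le k$.

If some interval $[t_{l-1},t_l]$ carries an $\varepsilon$-reset, we precede it by the zero control. By (2.8), this gives an $\varepsilon$-reset on $[s,t_l]$.

Otherwise all $k$ intervals carry splitting pairs, and Lemma 3.3 applies. The nonnegative numbers $\langle b_j-b_{j-1}\rangle$ add up to at most $2R$, so $\langle b_j-b_{j-1}\rangle\le2^{-k}2R$ for some $j$. We apply $v^j$ and then the zero control for a time $\tau$. Finally we apply a control that steers $S^0_{t_k+\tau,t_k}(b_{j-1})\in X$ to a state of norm at most $\delta$ in time $T_1$.

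By Corollary 2.4, the trajectories issuing from $b_{j-1}$ and $b_j$ at time $t_k$ end at a distance of at most $2^{-k}2RHe^{LT_1}\le\varepsilon/2$. By (3.6), they enclose every trajectory that started in $X$ at time $s$. Since $\delta\le\varepsilon/2$, we have obtained an $\varepsilon$-reset.

In both cases the duration is at most $(k+1)\ell$, which proves (3.2). ∎

**Remark 3.4** The target may be unstable here. Suppose that some controller stabilizes all states of norm at most $\varepsilon$, from any initial time. Under the hypothesis of Theorem 3.1, an $\varepsilon$-reset followed by this controller brings every state of $X$ to zero. Attracting all of $X$ thus needs no sensors beyond those used near the target.

## 4. A bound of optimal order for actuators of constant sign

In the preceding proof, each halving of the uncertainty takes a full steering time. If one actuator has constant sign, a fixed number of such steps is enough. After them, the uncertainty can be reduced at an exponential rate that does not depend on the steering time.

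**Theorem 4.1** *Assume that some $\psi_i\not\equiv0$ does not change sign. There exists $\varepsilon_0\in(0,1]$, depending on the same data as $C$, with the following property. If $\varepsilon\le\varepsilon_0$ and $T(\varepsilon/2)<\infty$, then there is an integer $T\ge\tau$ with*

$$
T\le C\Big(T(\varepsilon/2)+\log\frac1\varepsilon\Big)\tag{4.1}
$$

*such that every interval $[s,s+T]$ carries an $\varepsilon$-reset. Conversely, every $T\ge\tau$ with the latter property satisfies*

$$
T\ge\max\Big\{T(\varepsilon),\ \frac1L\log\frac R\varepsilon\Big\}.\tag{4.2}
$$

After renumbering and a change of sign, we may assume that $\psi_1\ge0$ and $\langle\psi_1\rangle>0$. For $\xi\in[0,\gamma_1]$, the *pulse of height* $\xi$ on $[s,s+h]$ is the control that equals $(\xi,0,\dots,0)$ on $(s,s+1)$ and zero on $(s+1,s+h)$. We denote by $G_s(b,\xi)\in X$ the state at time $s+h$ that it produces from $b\in X$. Put

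$$
\kappa=\frac{4e^{2Lh}}{\langle\psi_1\rangle},\qquad\beta=\frac{32R}{\gamma_1},\qquad\theta=\frac{\beta\kappa}{1+\beta\kappa}<1.
$$

Again two lemmas precede the proof.

**Lemma 4.2** *Let $b,b'\in X$ and $\xi,\xi'\in[0,\gamma_1]$. If $\xi'-\xi\ge\kappa\langle|b'-b|\rangle$, then $G_s(b',\xi')\ge G_s(b,\xi)$.*

*Proof.* We have $\tau\le s+h-\sigma\le h$ for $\sigma\in[s,s+1]$. Hence (2.9) and (2.10) give

$$
G_s(b',\xi')-G_s(b,\xi)\ge-2e^{Lh}\langle|b'-b|\rangle+\tfrac12e^{-Lh}\langle\psi_1\rangle(\xi'-\xi)\ge0.\qquad∎
$$

**Lemma 4.3** *Let $b_0\le\dots\le b_N$ belong to $X$, where $N\ge\beta\kappa$. For every initial time $s$ and every $q\ge1$, there exist an index $j$ and a control $u$ made of $q$ consecutive pulses such that*

$$
\big\langle S^u_{s+qh,s}(b_j)-S^u_{s+qh,s}(b_{j-1})\big\rangle\le4Rq\,\theta^{q/2}.\tag{4.3}
$$

*Proof. Step I. An auxiliary control problem.* For $b\in X$ and $\xi=(\xi_0,\dots,\xi_{q-1})\in[0,\gamma_1]^q$, define $y^0=b$ and $y^{l+1}=G_{s+lh}(y^l,\xi_l)$. Set

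$$
I(b,\xi)=\sum_{l=0}^q\langle y^l\rangle-\beta\sum_{l=0}^{q-1}\xi_l,\qquad I^*(b)=\max_{\xi\in[0,\gamma_1]^q}I(b,\xi).
$$

The maximum exists because $I(b,\cdot)$ is continuous. All $y^l$ lie in $X$, so

$$
-R(q+1)\le I(b,0)\le I^*(b)\le R(q+1).\tag{4.4}
$$

The $N$ differences $I^*(b_j)-I^*(b_{j-1})$ therefore add up to at most $4Rq$. We select $j$ with $I^*(b_j)-I^*(b_{j-1})\le4Rq/N$, and we let $\xi$ be a maximizer for $b_{j-1}$.

Let $y^l\le\tilde y^l$ be the states that this same $\xi$ generates from $b_{j-1}$ and $b_j$. Put

$$
d_l=\langle\tilde y^l-y^l\rangle\ge0,\qquad D_l=\sum_{i=l}^qd_i .
$$

The choice of $j$ and (4.4) give

$$
D_0=I(b_j,\xi)-I^*(b_{j-1})\le\frac{4Rq}N,\qquad\beta\sum_{l=0}^{q-1}\xi_l\le4Rq.\tag{4.5}
$$

*Step II. At least half of the pulses can be raised.* By (4.5) and the choice of $\beta$, at most $q/4$ indices satisfy $\xi_l>\gamma_1/2$. Since $N\ge\beta\kappa$, at most $q/4$ indices satisfy $\kappa d_l>\gamma_1/2$. Hence at least $q/2$ indices $l\in\{0,\dots,q-1\}$ satisfy

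$$
\xi_l+\kappa d_l\le\gamma_1.\tag{4.6}
$$

*Step III. Optimality implies decay.* Let $l$ satisfy (4.6). Let $\hat\xi$ be $\xi$ with $\xi_l$ replaced by $\xi_l+\kappa d_l$, and let $\hat y^i$ be the states it generates from $b_{j-1}$. Then $\hat y^i=y^i$ for $i\le l$. By Lemma 4.2,

$$
\hat y^{l+1}=G_{s+lh}(y^l,\xi_l+\kappa d_l)\ge G_{s+lh}(\tilde y^l,\xi_l)=\tilde y^{l+1}.
$$

By comparison, $\hat y^i\ge\tilde y^i$ for all $i>l$. The maximality of $\xi$ now gives

$$
0\ge I(b_{j-1},\hat\xi)-I(b_{j-1},\xi)\ge D_{l+1}-\beta\kappa d_l=D_{l+1}-\beta\kappa(D_l-D_{l+1}),
$$

that is, $D_{l+1}\le\theta D_l$. For all other indices we have $D_{l+1}\le D_l$. Thus $d_q=D_q\le\theta^{q/2}D_0$, and (4.3) follows from (4.5). ∎

*Proof of Theorem 4.1.* Let $\varepsilon_0=\min\{1,\gamma_1/\kappa\}$ and $T_1=T(\varepsilon/2)$. Every interval of length $T_1+h$ carries a splitting pair. Indeed, let $u^-$ steer $R$ to a state of norm at most $\varepsilon/2$ and continue with the pulse of height $0$. Let $u^+$ steer $-R$ to such a state and continue with the pulse of height $\gamma_1$. Since $\gamma_1\ge\kappa\varepsilon$, Lemma 4.2 gives (3.3).

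Let $k$ and $q$ be the least positive integers with

$$
2^k\ge\beta\kappa,\qquad4Rq\,\theta^{q/2}He^{LT_1}\le\varepsilon/2.
$$

Then $k\le C$ and $q\le C(T_1+\log(1/\varepsilon))$. Lemma 3.3 provides a chain $b_0\le\dots\le b_{2^k}$ at time $s+k(T_1+h)$. Lemma 4.3, applied at that time, provides an index $j$ and $q$ pulses.

We apply $v^j$, then these pulses, and then the zero control for a time $\tau$. Finally we steer the trajectory issuing from $b_{j-1}$ to a state of norm at most $\varepsilon/2$ in time $T_1$. By (4.3) and Corollary 2.4, the trajectory issuing from $b_j$ ends within $\varepsilon/2$ of that state. All trajectories from $X$ lie between these two, so the control is an $\varepsilon$-reset. Its duration

$$
T=k(T_1+h)+qh+\tau+T_1
$$

does not depend on $s$ and satisfies (4.1).

For the converse, $T\ge T(\varepsilon)$ holds by definition. Moreover, (2.9) gives $2\varepsilon\ge S^u_{s+T,s}(R)-S^u_{s+T,s}(-R)\ge2Re^{-LT}$. This proves (4.2). ∎

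**Remark 4.4** Suppose that a feedback law respects the control bounds and gives exponential decay in $L^2(\Omega)$, uniformly on $X$ and in the initial time. Azmi, Kunisch and Rodrigues (2023) construct such laws for the Schlögl equation with indicator functions as actuators. By Corollary 2.4, a final pause of length $\tau$ gives $T(\varepsilon)=O(\log(1/\varepsilon))$. If one actuator has constant sign, Theorem 4.1 then reaches the accuracy $\varepsilon$ in time $O(\log(1/\varepsilon))$ with the same actuators and bounds, and with no measurement.

## 5. The infinite horizon problem with unknown initial state

We return to $(\mathrm P_{y_0})$ and put $c_0=a_0+\partial_yf(\cdot,\cdot,0)$. In this section the target is stable in the following sense.

**Assumption 5.1** *There exist $K_1\ge1$ and $\mu>0$ such that $\|U_{c_0}(t,s)z\|\le K_1e^{-2\mu(t-s)}\|z\|$ for all $t\ge s\ge0$.*

Casas and Kunisch (2024) assume that $\partial_yf(x,t,0)\ge-\delta_fa_0(x,t)$ with $\delta_f\in[0,1)$. Then $c_0\ge(1-\delta_f)\underline a$, and Assumption 5.1 follows as in Lemma 2.2.

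Let $V(s,y_0)\in[0,\infty]$ be the optimal value of $(\mathrm P_{y_0})$ when the equation and the cost start at time $s$. We set

$$
V^*=\sup\{V(s,y_0):\ y_0\in X,\ s=0,1,2,\dots\}.
$$

Let $\nu=1$ if some $\psi_i\not\equiv0$ does not change sign, and $\nu=2$ otherwise. The equation is called autonomous if $a_{ij}$, $a_0$ and $f$ do not depend on $t$. The following is our main result.

**Theorem 5.2** *Let Assumptions 2.1 and 5.1 hold.*

*i) If the equation is autonomous and every $y_0\in X$ has a feasible control, then $V^*<\infty$.*

*ii) If $V^*<\infty$, then there exist an integer $T_*\le C(1+V^*)^\nu$ and a control $u^*\in\mathcal V$, vanishing for $t>T_*$, such that for all $y_0\in X$*

$$
\|S^{u^*}_{t,0}(y_0)\|\le K_1e^{-\mu(t-T_*)}\quad\forall t\ge T_*,\qquad J(y_0,u^*)\le C(1+V^*)^\nu.\tag{5.1}
$$

*If $p=\infty$, then $u^*\in\mathcal U_{ad}$. If $p<\infty$, then $\|u_i^*\|_{L^p(0,\infty)}\le T_*^{1/p}\gamma_i$.*

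Two preliminary facts connect the cost with the steering times.

**Lemma 5.3** *There exists $r\in(0,1]$ with the following property. Every solution with $\|y(s)\|+\int_s^\infty\|Bu\|\,dt\le r$ satisfies $\|y(t)\|\le K_1r$ for $t\ge s$. Any two such solutions satisfy*

$$
\|\tilde y(t)-y(t)\|\le K_1e^{-\mu(t-s)}\|\tilde y(s)-y(s)\|+K_1\int_s^te^{-\mu(t-\sigma)}\|B(\tilde u-u)\|\,d\sigma.\tag{5.2}
$$

*Proof.* Choose $r$ so that $|\partial_yf(x,t,y)-\partial_yf(x,t,0)|\le\mu$ for $|y|\le K_1r$. Outside this interval, replace $f$ by its affine $C^1$ extension. For the modified equation, (2.9) holds with $c\ge c_0-\mu$. Thus (2.3) and Assumption 5.1 give (5.2) for all its solutions. Comparing with the zero solution shows that the solutions under consideration stay in $[-K_1r,K_1r]$. Hence they solve the original equation. ∎

**Lemma 5.4** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. If a trajectory has cost at most $E$ on $(s,\infty)$, where $s$ is an integer, then $\|y(t)\|\le\varepsilon$ at some integer time $t\in[s+\tau,\,s+C_\varepsilon(1+E)]$.*

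*Proof.* We compare $y$ with the zero trajectory. For $\sigma\in(k,k+1)$, (2.9) and (2.10) give

$$
\|y(k+h)\|\le2e^{Lh}\langle|y(\sigma)|\rangle+e^{Lh}\int_k^{k+h}\|Bu\|\,dt.
$$

Integrating in $\sigma$, we find $\|y(k+h)\|\le C(\sqrt{E_k}+E_k)$, where $E_k$ is the cost on $(k,k+h)$. Among the first $N$ consecutive intervals of length $h$ after $s$, one has $E_k\le E/N$. It suffices to take $N$ larger than a suitable multiple of $1+E$. ∎

*Proof of Theorem 5.2.* *i)* Let $u$ be feasible for $y_0\in X$. By Lemma 5.4, $\|y(t)\|\le r/2$ at some time $t\ge\tau$. We switch $u$ off at that time. By Corollary 2.4, the truncated control brings all states of $X$ in some $L^2(\Omega)$-neighbourhood of $y_0$ to norm at most $r$ at time $t$. By (5.2), it is feasible for all of them, with uniformly bounded cost. Hence $V(0,\cdot)$ is bounded on every subset of $X$ that is compact in $L^2(\Omega)$.

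By the energy estimate, uncontrolled trajectories starting in $X$ at time $0$ satisfy $\int_\tau^{\tau+1}\|y\|_{H^1(\Omega)}^2\,dt\le C_1$ for some constant $C_1$. Each of them therefore visits the compact set $\{b\in X:\|b\|^2_{H^1(\Omega)}\le C_1\}$ at a time in $(\tau,\tau+1)$. The cost of waiting until then is uniformly bounded. Since the equation is autonomous, $V^*<\infty$.

*ii)* Given $s$ and $y_0\in X$, take a control in $\mathcal U_{ad}$ with cost at most $V^*+1$. By Lemma 5.4, its trajectory reaches norm at most $r$ within a time $C(1+V^*)$. We switch the control off at that moment. Then (5.2) shows that

$$
T(\varepsilon)\le C\Big(1+V^*+\log\frac1\varepsilon\Big)\qquad\text{for }0<\varepsilon\le1.\tag{5.3}
$$

Note that the steering controls just constructed belong to $\mathcal U_{ad}$.

If $\nu=2$, we apply Theorem 3.1 with $\varepsilon=r$. Using (5.3) twice, we see that both $T(\delta)$ and $T(\delta e^{-LT(\delta)})$ are at most $C(1+V^*)$. If $\nu=1$, we apply Theorem 4.1 with $\varepsilon=\min\{r,\varepsilon_0\}$. In either case we obtain an $r$-reset $u^*$ on $[0,T_*]$ with $T_*\le C(1+V^*)^\nu$, and we extend it by zero.

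The decay in (5.1) follows from (5.2). Consequently,

$$
J(y_0,u^*)\le\Big(\tfrac12M^2|\Omega|+\alpha\sum_i\gamma_i\Big)T_*+\frac{K_1^2|\Omega|}{4\mu}.
$$

The bounds on $u^*$ follow from the definition of $\mathcal V$. ∎

This proves (1.2). By (2.7), an initial pause extends the reach of a common control to any larger ball. If $f(x,t,y)\operatorname{sign}y\ge c|y|^{1+a}-C_f$ with $a,c>0$, as for the Schlögl equation, comparison with an ordinary differential equation bounds all uncontrolled solutions at time $1$ by one constant. A fixed pause followed by a reset then stabilizes every $y_0\in L^\infty(\Omega)$.

For gradient equations, the hypothesis needs to be checked only at the equilibria. Moreover, the enlargement of the $L^p$ bounds can be estimated by their number alone.

**Theorem 5.5** *Let Assumptions 2.1 and 5.1 hold, and let the equation be autonomous with $a_{ij}=a_{ji}$. Assume that every bounded stationary solution of the uncontrolled equation has a feasible control. Then $V^*<\infty$.*

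*If there are $N<\infty$ such solutions, then there is a compactly supported control $u$ with $\sup_{y_0\in X}J(y_0,u)<\infty$ and*

$$
\|u_i\|_{L^p(0,\infty)}\le\big(2\lceil\log_2N\rceil+1\big)^{1/p}\gamma_i,\qquad1\le i\le m.\tag{5.4}
$$

*Proof.* The bounded stationary solutions lie in $X$ by (2.7). The uncontrolled equation is a gradient flow with precompact orbits. By the invariance principle (Henry, 1981, Section 4.3), each $\omega$-limit set is a nonempty connected set of stationary solutions.

As shown in the proof of Theorem 5.2 *i)*, each stationary solution $e$ has a compactly supported control $u_e\in\mathcal U_{ad}$ whose cost is bounded on an $L^2(\Omega)$-neighbourhood of $e$ in $X$. Every uncontrolled trajectory enters one of these neighbourhoods. Hence every $y_0\in X$ has a feasible control, and $V^*<\infty$.

Now let $N<\infty$ and $k=\lceil\log_2N\rceil$. We apply Lemma 3.2 with $\varepsilon=r$ on $k$ consecutive intervals, using the steering controls from $\mathcal U_{ad}$ and the steering times constructed for (5.3). If one interval carries an $r$-reset, we extend it by zero. It consists of two admissible pieces, and the assertion follows.

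Otherwise, Lemma 3.3 gives a chain $b_0\le\dots\le b_{2^k}$. Under the zero control, each of these $2^k+1>N$ states converges in $L^2(\Omega)$ to a stationary solution. Hence two of them, $b_{j'}$ and $b_j$ with $j'<j$, have the same limit $e$. After $v^j$ has been applied, all trajectories from $X$ lie between $b_{j'}$ and $b_j$. Under the zero control they therefore converge to $e$ in $L^2(\Omega)$, uniformly in $y_0$. After a sufficiently long pause we apply $u_e$.

The resulting control consists of at most $2k+1$ admissible pieces on disjoint time intervals, which gives (5.4). ∎

Finally, we consider the optimal choice of a common control:

$$
(\mathrm P_X)\qquad\min_{u\in\mathcal U_{ad}}\mathcal J(u):=\sup_{y_0\in X}J(y_0,u).
$$

**Theorem 5.6** *Let Assumptions 2.1 and 5.1 hold. If $\inf(\mathrm P_X)<\infty$, then $(\mathrm P_X)$ has a solution, and every solution vanishes after a finite time. This is the case if $p=\infty$ and $V^*<\infty$, and then*

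$$
\sup_{y_0\in X}V(0,y_0)\le\min(\mathrm P_X)\le C(1+V^*)^\nu.
$$

*Proof.* The upper bound follows from Theorem 5.2, and the lower bound is obvious.

A minimizing sequence is bounded in $L^1(0,\infty)^m\cap L^p(0,\infty)^m$, so a subsequence $u^k$ converges weakly in $L^2(0,\infty)^m$ to some $\bar u\in\mathcal U_{ad}$. Fix $y_0\in X$ and $T<\infty$. The associated states are uniformly bounded. By the energy estimate and the Aubin–Lions lemma, they converge in $L^2(\Omega\times(0,T))$ to the state of $\bar u$. Thus the cost of $(y_0,\bar u)$ on $(0,T)$ is at most $\lim_k\mathcal J(u^k)$. Taking the supremum over $T$ and $y_0$ shows that $\bar u$ is a solution.

Now let $\bar u$ be any solution, and set

$$
\omega(t)=\sup_{y_0\in X}\|S^{\bar u}_{t,0}(y_0)\|,\qquad\rho(t)=\sum_i\int_t^\infty|\bar u_i|\,d\sigma.
$$

We first show that $\omega(t)\to0$. Given $\varepsilon\le r$, choose an integer $s$ with $\int_s^\infty\|B\bar u\|\,dt\le\varepsilon/2$. By Lemma 5.4, each trajectory has norm at most $\varepsilon/2$ at some time in $[s,s+C_{\varepsilon/2}(1+\mathcal J(\bar u))]$. By (5.2), its norm stays below $K_1\varepsilon$ afterwards. This proves the claim.

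For large $t$, Lemma 5.3 therefore applies from time $t$ on to the states $y$ of $\bar u$ and $\tilde y$ of $\tilde u=\bar u\chi_{(0,t)}$, for every $y_0\in X$. It gives

$$
\int_t^\infty\|\tilde y-y\|\,d\sigma\le C\rho(t),\qquad\sup_{\sigma\ge t}\|\tilde y(\sigma)+y(\sigma)\|\le C\big(\omega(t)+\rho(t)\big).
$$

Writing $\tilde y^2-y^2=(\tilde y-y)(\tilde y+y)$ and taking the supremum over $y_0$, we obtain

$$
\mathcal J(\tilde u)\le\mathcal J(\bar u)-\big[\alpha-C\big(\omega(t)+\rho(t)\big)\big]\rho(t).
$$

The bracket is positive for large $t$. Since $\tilde u\in\mathcal U_{ad}$, optimality forces $\rho(t)=0$. ∎

In the autonomous case the left-hand side of the estimate in Theorem 5.6 equals $V^*$, so (1.3) is proved.

## 6. Necessity of the restrictions

### 6.1. Unstable targets

Theorems 3.1 and 4.1 bring all states arbitrarily close to a possibly unstable target. If the instability is exponential, no common control can make them all converge to it.

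**Proposition 6.1** *Assume that $\limsup_{t\to\infty}t^{-1}\log\|U_{c_0}(t,0)1\|>0$. Then there is no $u\in\mathcal V$ for which both $S^u_{t,0}(R)$ and $S^u_{t,0}(-R)$ tend to zero in $L^\infty(\Omega)$.*

*Proof.* Suppose that there is one. By (2.9), the difference of the two trajectories is $2R\,U_c(t,0)1$, where $\|c(t)-c_0(t)\|\to0$. This difference is bounded. Hence (2.3) gives $\|U_{c_0}(t,0)1\|\le e^{o(t)}$, a contradiction. ∎

### 6.2. Integral constraints

For $p<\infty$, (1.2) is false with unchanged bounds. On $\Omega=(0,1)$ consider

$$
\partial_ty-\partial_x^2y+F(y)=u(t),\qquad F(y)=y(y^2-1)(y^2-4).\tag{6.1}
$$

Assumptions 2.1 and 5.1 hold with $a_0=1$ and $f(y)=F(y)-y$. Since $F'>-\pi^2$, testing with $y-\langle y\rangle$ shows that the stationary solutions are the constants $0,\pm1,\pm2$.

Let $E$ be the infimum of $\|u\|_{L^p}^p$ over the controls that move the constant state $2$ below $1$. Put $a=\min_{[5/4,7/4]}(-F)>0$. To cross $[5/4,7/4]$ downwards, a control must satisfy

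$$
\tfrac12\le\int_0^\infty(|u|-a)^+\,dt\le a^{1-p}\|u\|^p_{L^p}.
$$

Thus $0<E<\infty$. Let $E<\gamma_1^p<2E$. All five equilibria have feasible controls, and by Theorem 5.5 so does every $y_0\in X$.

If one control $u$ stabilizes the state $2$, then by comparison $\min\{u,0\}$ moves $2$ below $1$. Hence $\|\min\{u,0\}\|_{L^p}^p\ge E$. If $u$ also stabilizes $-2$, then $\|\max\{u,0\}\|_{L^p}^p\ge E$ by symmetry. Therefore $\|u\|^p_{L^p}\ge2E$, and $u$ is not admissible.

For $p=\infty$, the same equation shows that $V^*$ cannot be absorbed into the constants $C$. As $\gamma_1$ decreases to $\max_{[1,2]}|F|$, the constants $C$ stay bounded. However, the time needed to move from $2$ to $1$ tends to infinity, and so does $V^*$.

### 6.3. Systems

Dissipativity and gradient structure do not suffice for (1.2) when the comparison principle is lost. On $\Omega=(0,1)$, with Neumann conditions and $y,u$ taking values in $\mathbb R^2$, consider

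$$
\partial_ty-\partial_x^2y+\nabla\Psi(y)=u(t),\qquad\Psi(z)=\tfrac14(1-|z|^2)^2-\tfrac38z_1.\tag{6.2}
$$

The critical points of $\Psi$ are $z^i=(\zeta_i,0)$, where

$$
\zeta_1=\frac{1-\sqrt{13}}4,\qquad\zeta_2=-\frac12,\qquad\zeta_3=\frac{1+\sqrt{13}}4.
$$

Since $\nabla^2\Psi(z^i)=\operatorname{diag}(3\zeta_i^2-1,\zeta_i^2-1)$, they are a saddle, a local maximum and a minimum, all nondegenerate. In particular, $z^3$ is locally exponentially stable.

**Proposition 6.2** *For every sufficiently small $\gamma>0$, each bounded initial state of (6.2) can be made to converge to $z^3$ by a compactly supported control with $|u(t)|\le\gamma$. However, no control with $|u(t)|\le\gamma$ achieves this for all constant initial states with $|y_0|\le1$.*

*Proof.* Since $\nabla^2\Psi\ge-\mathrm{Id}$ and $1<\pi^2$, all stationary solutions are constant. Uncontrolled solutions are bounded, by the maximum principle applied to $|y|^2$. By the invariance principle, each of them converges uniformly to some $z^i$. By continuous dependence, it suffices to stabilize $z^1$ and $z^2$.

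For small $\sigma>0$, the constant state $(\zeta_2+\sigma,0)$ converges to $z^3$ along the axis. The state $(\zeta_1,\sigma)$ also converges to $z^3$, because $\Psi(\zeta_1,\sigma)<\Psi(z^1)<\Psi(z^2)$. These states are reached from $z^2$ and $z^1$, respectively, along a segment in unit time. The required control $u=\dot z+\nabla\Psi(z)$ is of size $O(\sigma)$. This proves the first assertion for every $\gamma>0$.

Next, choose $\sigma_0\in(0,\frac12)$ such that $-\nabla\Psi(z)\cdot(z-z^2)\ge\frac18|z-z^2|^2$ on the disc $|z-z^2|\le\sigma_0$. Let $\gamma<\sigma_0/8$ and $|u|\le\gamma$. Along solutions of $\dot z=-\nabla\Psi(z)+u$, the distance to $z^2$ increases whenever it lies in $(8\gamma,\sigma_0]$. Hence the solution with $z(T)=z^2$ stays in the disc on $[0,T]$.

The sets of initial points whose solutions stay in the disc on $[0,T]$ are therefore nonempty, compact and decreasing in $T$. A point of their intersection is a constant initial state that $u$ does not stabilize. ∎

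Two quantitative questions remain open. We do not know whether the exponent $\nu=2$ is needed when all actuators change sign, or whether the logarithm in (5.4) can be replaced by an absolute constant.
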